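\documentclass[twocolumn,amsmath,nofootinbib]{revtex4}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\parskip=\medskipamount

\begin{document}

\title{Why does flat multiplication cost exactly $2^n$ neurons?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a three-step proof of the theorem of Lin, Tegmark and Rolnick that a product gate with $n$ inputs and one hidden layer requires exactly $2^n$ neurons. First, the activation function may be replaced by the exponential. Second, $\prod_i\sinh x_i$ is then a gate with $2^n$ neurons. Third, the outputs of an $m$-neuron gate on small sums of two sign vectors form a $2^n\times 2^n$ matrix of rank at most $m$, which after rescaling tends to an invertible diagonal matrix. We also examine what survives if one asks only for small errors rather than for the correct Taylor expansion: the lower bound then fails in general, but holds for bounded input weights if the activation function is analytic with no vanishing Taylor coefficient.
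\end{abstract}

\maketitle

\section{Introduction}

Depth can make a neural network dramatically smaller, and few examples show this as cleanly as multiplication. Lin, Tegmark and Rolnick \cite{LTR} found that about $4n$ neurons arranged in a tree can multiply $n$ numbers, whereas a single hidden layer needs exactly $2^n$. Their proof of this ``no-flattening theorem'' tracks the cancellation of monomials to get the upper bound, and analyzes a matrix of products of weights to get the lower bound. So tidy an answer invites the question: {\it can we see the number $2^n$ without any such bookkeeping?}

\subsection{The trick: what if the input is a sum?}

Let $u$ and $v$ be two configurations of $n$ spins $\pm1$. The product
\begin{equation}
(u_1+v_1)(u_2+v_2)\cdots(u_n+v_n)
\label{spins}
\end{equation}
vanishes unless $u=v$. Its table of values is therefore a diagonal matrix of rank $2^n$. For an exponential neuron, the corresponding table $e^{a\cdot(u+v)}=e^{a\cdot u}e^{a\cdot v}$ has rank one. We will see that this comparison is all that the lower bound requires, since every activation function allowed by the theorem can be traded for the exponential.

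Section~\ref{MainSec} contains the theorem, its complete proof and a comparison with earlier work. Section~\ref{ErrorSec} and the Appendix, which the proof does not use, explore other notions of approximation. We conclude in Section~\ref{ConcSec}.

\section{The cost of a flat product gate}
\label{MainSec}

We use the model and the notion of approximation defined in Appendix~A of \cite{LTR}. A network with one hidden layer of $m$ neurons computes
\begin{equation}
f(x)=\sum_{j=1}^m w_j\,\sigma(a_j\cdot x),
\label{net}
\end{equation}
with arbitrary weights $w_j\in\R$ and $a_j\in\R^n$. The activation function $\sigma$ is smooth, with Taylor coefficients $\sigma_0,\sigma_1,\dots$ at the origin. We call $f$ a {\it product gate} if its Taylor expansion through degree $n$ equals $P(x)\equiv x_1\cdots x_n$. By Taylor's theorem, a product gate satisfies
\begin{equation}
\delta^{-n}f(\delta x)\to P(x)\quad\text{as }\delta\to0,
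\label{limit}
\end{equation}
uniformly on bounded sets, and the left side is again a network with $m$ neurons.

{\bf Theorem 1} \cite{LTR}: If $\sigma_k\neq0$ for $0\le k\le n$, then there is a product gate with $2^n$ neurons, so $2^n$ neurons can multiply to any accuracy $\epsilon>0$ on any bounded set. No product gate has fewer neurons.

\subsection{Proof that we may take $\sigma=\exp$}
\label{SwapSec}

The degree-$k$ part of $f$ is $\sigma_k\sum_j w_j(a_j\cdot x)^k$. For $k<n$, whether this vanishes does not depend on the value of the nonzero number $\sigma_k$. For $k=n$, a change in $\sigma_n$ is undone by multiplying all the $w_j$ by one nonzero constant. The possible sizes of product gates are thus the same for every $\sigma$ allowed in the theorem, and we choose $\sigma(t)=e^t$.

\subsection{Proof that $2^n$ neurons are enough}

Since $\sinh t=t+O(t^3)$, the function
\begin{equation}
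\prod_{i=1}^n\frac{e^{x_i}-e^{-x_i}}{2}
=\frac1{2^n}\sum_{s\in\{\pm1\}^n}s_1\cdots s_n\,e^{s\cdot x}
\label{sinh}
\end{equation}
is a product gate with $2^n$ neurons.

\subsection{Proof that fewer neurons fail}
\label{LowerSec}

Given a product gate $f$ with $m$ neurons, consider the $2^n\times2^n$ matrix, indexed by $u,v\in\{\pm1\}^n$, with entries
\begin{equation}
\delta^{-n}f(\delta u+\delta v)
=\sum_{j=1}^m\delta^{-n}w_j\;e^{\delta a_j\cdot u}\;e^{\delta a_j\cdot v}.
\label{matrix}
\end{equation}
It is a sum of $m$ matrices of rank at most one. By equation~(\ref{limit}), its entries tend to $\prod_i(u_i+v_i)$ as $\delta\to0$, which is $0$ for $u\neq v$ and $\pm2^n$ for $u=v$. Its determinant is therefore nonzero for small $\delta$, so $m\ge2^n$. This completes the proof of Theorem~1.\hfill$\square$

In the language of physics, the expression (\ref{spins}) is the wavefunction of $n$ Bell pairs shared between a system $u$ and a system $v$, and each neuron supplies one unentangled state. The number $2^n$ is the Schmidt rank.

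\subsection{Other monomials}

The same three steps give the extension by Rolnick and Tegmark \cite[Theorem 4.2(i)]{RT}: if $d=\sum_i r_i$ and $\sigma_0,\dots,\sigma_d\ne0$, then matching $\prod_i x_i^{r_i}$ through degree $d$ takes exactly $\prod_i(r_i+1)$ neurons. Indeed, $\prod_i\sinh^{r_i}x_i$ contains that many exponentials. For the lower bound, rescale by $\delta^{-d}$ and let $u_i,v_i$ range over $\{0,\dots,r_i\}$. The limiting matrix is a Kronecker product of matrices with entries $(u+v)^r=\sum_k u^k\binom rk v^{r-k}$, where $0\le u,v\le r$. Each is invertible, since this formula factors it into two Vandermonde matrices with an invertible diagonal matrix between them.

\subsection{What is old and what is new?}

The network (\ref{sinh}) is the one found in \cite{LTR}. Writing it as a product removes the need to verify any cancellations.

The lower bound in \cite{LTR} differentiates the Taylor identities with respect to every subset $S$ of the variables. It then supposes a linear dependence among the rows of the matrix $\prod_{i\in S}(a_j)_i$, singles out the largest subsets involved, contracts with an auxiliary vector, and treats large and small subsets separately. The treatment of monomials in \cite{RT} follows this scheme. Such arguments belong to the method of partial derivatives \cite{NW}. They can be compressed using apolarity, the duality between polynomials and differential operators that \cite{RS} applies to sums of powers: one finds a multilinear polynomial vanishing at all the $a_j$, completes one of its top-degree monomials to $P$, and lets the result act on $f$ as a differential operator. Even this version needs the duality, an auxiliary polynomial and a leading-term argument. Section~\ref{LowerSec} needs none of them. It evaluates the network on a grid, and the limiting matrix is diagonal by inspection.

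The ingredients are familiar elsewhere. Saxena \cite{Saxena} used exponentials to separate the variables in powers of linear forms. Bounding complexity by the rank of a table of values is standard in communication complexity \cite{MS}, where equality testing is the textbook example, and $\prod_i(u_i+v_i)$ is the basic full-rank polynomial in work on multilinear circuits \cite{Raz}. Martens and Medabalimi \cite{MM} used such rank methods to simplify depth separations for sum-product networks. Closest in spirit is the work of de Boor and Ron \cite{BR}, who showed that the lowest-order terms of combinations of $m$ distinct exponentials span an $m$-dimensional space closed under differentiation. After Section~\ref{SwapSec}, the lower bound could also be deduced from their theory. Our contribution is to reduce the no-flattening theorem to the exponential and then to the diagonal matrix (\ref{spins}), so that none of these results has to be invoked.

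\section{What if we only ask for small errors?}
\label{ErrorSec}

\subsection{A loophole}

One might hope that the lower bound also covers networks that approximate $P$ arbitrarily well without being rescaled product gates. Under the hypothesis of Theorem~1, this is false.

To see why, take the degree-$n$ part of equation~(\ref{sinh}), to which $s$ and $-s$ contribute equally. This gives the classical polarization identity (see, e.g., \cite{LT})
\begin{equation}
P(x)=\frac{1}{2^{n-1}n!}\sum_{s:\,s_1=1}s_1\cdots s_n\,(s\cdot x)^n .
\label{polar}
\end{equation}
Now let $\sigma(t)=t^n+\sin t+\cos t$, which has no vanishing Taylor coefficient. Replacing each $(s\cdot x)^n$ by $\lambda^{-n}\sigma(\lambda s\cdot x)$ gives a network with only $2^{n-1}$ neurons. Its error is at most $\sqrt2/(n!\lambda^n)$ on all of $\R^n$, and so tends to zero as $\lambda\to\infty$.

This example also shows that Theorem 4.1(i) of \cite{RT}, which asserts the bound $2^n$ for uniform approximation whenever $\sigma_0,\dots,\sigma_{2n}\neq0$, needs a further hypothesis. Its proof infers that a uniformly small error has small Taylor coefficients. Here, however, the degree-$n$ part of the error is $\pm P/n!$ for every $\lambda$.

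The absence of biases in equation~(\ref{net}) matters too. With $\sigma(t)=(1+t)^n$ and a bias of $-1$ in each neuron, equation~(\ref{polar}) multiplies exactly using $2^{n-1}$ neurons.

\subsection{Two ways to close it}

For the exponential itself, our matrix argument tolerates arbitrary weights and hidden biases, and it even bounds the error.

{\bf Theorem 2}: Let $f(x)=\sum_{j=1}^m w_je^{a_j\cdot x+b_j}$ and $\rho>0$. If $\langle\cdot\rangle$ denotes the average over $x=\rho(u+v)$, with $u$ and $v$ independent and uniform in $\{\pm1\}^n$, then
\begin{equation}
\langle(f-P)^2\rangle\ge\left(1-\frac m{2^n}\right)\langle P^2\rangle .
\end{equation}

To prove this, let $M$ and $D$ be the matrices of values of $f$ and $P$ at $\rho(u+v)$. As before, $M$ has rank at most $m$, and $D$ is diagonal with entries $\pm c$, where $c=(2\rho)^n$. The kernel of $M$ contains at least $2^n-m$ orthonormal vectors, and $M-D$ maps each of them to a vector of length $c$. The squared entries of $M-D$ therefore sum to at least $(2^n-m)c^2$, while those of $D$ sum to $2^nc^2$.\hfill$\square$

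For other activation functions, the first example above relied on input weights tending to infinity. In Appendix~\ref{BoundedSec}, we show that this is unavoidable:

{\bf Theorem 3}: Let $\sigma$ be analytic at the origin, with $\sigma_k\ne0$ for all $k$. Suppose that a sequence of $m$-neuron networks (\ref{net}) converges pointwise to $P$ on a neighborhood of the origin, and that their input weights $a_j$ stay bounded. Then $m\ge2^n$.

The output weights $w_j$ are unrestricted here. The bound is attained by the rescaled gates of equation~(\ref{limit}), whose input weights tend to zero.

\section{Conclusions}
\label{ConcSec}

We have seen that both halves of the polynomial no-flattening theorem come from the identity $e^{s+t}=e^se^t$. Used to combine $n$ factors, it builds a product gate from $2^n$ neurons. Used to split the input in two, it shows that each neuron contributes rank at most one to a matrix that must have rank $2^n$.

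The same matrix controls approximation in the sense of small errors, under the hypotheses of Theorems 2 and 3. It would be interesting to know which activation functions besides the exponential require $2^n$ neurons when both weights and biases are unrestricted.

\appendix

\section{Networks with bounded input weights}
\label{BoundedSec}

Here we prove Theorem~3, again by trading $\sigma$ for the exponential. Let $f_\nu$ be the given networks, and let $B$ bound the absolute values of all their input weights $(a_j)_i$. We suppress the index $\nu$ on weights. For each multi-index $\alpha$, define the moment $c_\alpha\equiv\sum_jw_ja_j^\alpha$. Then
\begin{align}
f_\nu(x)&=\sum_\alpha|\alpha|!\,\sigma_{|\alpha|}\,c_\alpha\frac{x^\alpha}{\alpha!}
\quad\text{near }0,\label{fseries}\\
g_\nu(x)&\equiv n!\,\sigma_n\sum_jw_je^{a_j\cdot x}
=\sum_\alpha n!\,\sigma_n\,c_\alpha\frac{x^\alpha}{\alpha!}.\label{gseries}
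\end{align}
By Theorem~2, it suffices to show that $g_\nu\to P$ pointwise.

\subsection{Proof that finitely many moments control the rest}

Let $C\equiv(1+B)^m$ and $K_\nu\equiv1+\max_\beta|c_\beta|$, where $\beta$ ranges over $\{0,\dots,m-1\}^n$. We claim that
\begin{equation}
|c_\alpha|\le K_\nu\,C^{|\alpha|}\quad\text{for all }\alpha.
\label{moments}
\end{equation}
This is clear if every $\alpha_i<m$. If some $\alpha_i\ge m$, write
\begin{equation}
\prod_{j=1}^m\bigl(t-(a_j)_i\bigr)=t^m-\sum_{r=1}^mq_rt^{m-r},
\end{equation}
and note that $\sum_r|q_r|\le C$. Each $(a_j)_i$ is a root of this polynomial, so $c_\alpha=\sum_rq_r\,c_{\alpha-re_i}$, where $e_i$ is the $i$th unit vector. The claim follows by induction on $|\alpha|$.

\subsection{Proof that $g_\nu$ converges to $P$}

By equations (\ref{fseries}) and (\ref{moments}), the series for $f_\nu(z)/K_\nu$ is dominated by $\sum_k|\sigma_k|\,(C\sum_i|z_i|)^k$. The functions $f_\nu/K_\nu$ are therefore holomorphic and uniformly bounded on a fixed ball around $0$ in $\mathbb{C}^n$. We take this ball so small that $f_\nu\to P$ at its real points.

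If a uniformly bounded sequence of holomorphic functions on the ball converges to a polynomial at the real points, then its Taylor coefficients converge to those of the polynomial. Indeed, by Montel's theorem every subsequence has a further subsequence converging locally uniformly, and the limit is determined by its values at real points.

Suppose that $K_\nu\to\infty$ along a subsequence. Then $f_\nu/K_\nu\to0$ at real points along it. Since no $\sigma_k$ vanishes, $c_\beta/K_\nu\to0$ for every $\beta$, which contradicts $\max_\beta|c_\beta|/K_\nu=1-1/K_\nu\to1$.

The $K_\nu$ are thus bounded, so the $f_\nu$ themselves are uniformly bounded on the ball, and their Taylor coefficients tend to those of $P$. The same holds for $g_\nu$, whose coefficients differ from those of $f_\nu$ by fixed factors that equal $1$ in degree $n$. Finally, equation~(\ref{moments}) dominates the series (\ref{gseries}) by a constant multiple of the series for $\exp(C\sum_i|x_i|)$. Dominated convergence gives $g_\nu(x)\to P(x)$ for every $x$.\hfill$\square$

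\end{document}
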